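# A Polynomial-Time Approximation Scheme for the Prize-Collecting Form of the Maximum-Weight Connected Subgraph Problem on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In its prize-collecting form, the maximum-weight connected subgraph problem asks to minimize the cost of the selected negative vertices plus the weight of the omitted positive ones. This article gives a deterministic polynomial-time approximation scheme for this form on every class of undirected graphs that excludes a fixed minor. Neither weights nor degrees are restricted. The same result follows for the node-weighted Steiner tree problem and its prize-collecting variant, for which the published guarantees on these classes are constant factors. The scheme has two new components. A lossy reduction technique shrinks the total cost of the graph to its total prize times a logarithmic factor. A repair technique then removes the dependence on the total prize.

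## 1 Introduction

The *maximum-weight connected subgraph problem* (MWCSP) arises in computational biology, conservation planning and image analysis. Its input is an undirected graph $G=(V,E)$ with weights $p:V\to\mathbb Q$. One seeks a set $S\subseteq V$ of maximum weight $p(S)$ that induces a connected subgraph. In the rooted variant, certain vertices must belong to $S$. Rehfeldt and Koch [20] solve the problem through a Steiner arborescence formulation, which minimizes the equivalent objective

$$C(S):=\sum_{v\in S:\,p(v)<0}|p(v)|+\sum_{v\notin S:\,p(v)>0}p(v). \tag{1}$$

Reductions do most of the work in their solver, and their prune heuristic goes on deleting vertices after the exact tests have stopped. This raises two questions. How much of an instance can be discarded if a small, guaranteed loss is accepted? And how close to the optimum does this lead in polynomial time?

On general graphs, minimizing (1) includes node-weighted Steiner tree and hence set cover [16]. Demaine, Hajiaghayi and Klein [12] gave a constant factor for node-weighted Steiner tree on graphs with an excluded minor, and Chekuri, Ene and Vakilian [10] treated the prize-collecting case. For planar graphs the two factors were lowered to $2.4$ [3] and about $2.88$ [8].

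More is known when the costs are on the edges. Steiner tree and prize-collecting Steiner tree have polynomial-time approximation schemes (PTAS) on planar graphs [2, 6]. For minor-free graphs, Cohen-Addad [11] gave a quasi-polynomial scheme for Steiner tree, and Le [19] recently obtained randomized PTASs for both problems. These results do not cover vertex costs. A vertex is paid for once, however many branches meet in it, so splitting a solution at that vertex can be arbitrarily expensive.

This article proves the following.

**Theorem 1.** *For every $h\in\mathbb N$ and $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given a rooted or unrooted MWCSP on an undirected $K_h$-minor-free graph, returns a feasible set whose value* (1) *is at most $1+\varepsilon$ times the minimum.*

The degree of the polynomial depends on $h$ and $\varepsilon$. The choice of objective matters. For rooted planar instances it is $\mathcal{NP}$-hard to decide whether the maximum of $p(S)$ is positive, because any threshold can be subtracted by attaching a new root through a negative vertex.

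Section 2 introduces the reduction technique, and Section 3 derives an algorithm whose error is a small fraction of the total positive weight. This step follows the framework of Klein [15], in the form with a logarithmic overhead used by Le [18]. Section 4 shows that a random solution that rarely misses any given vertex can be completed cheaply. Section 5 combines these results.

### 1.1 Preliminaries and Notation

Throughout, $G$ is connected and $K_h$-minor-free, $h\ge4$, and $n:=|V|$. Define the *cost* $c:=\max\{-p,0\}$ and the *prize* $\pi:=\max\{p,0\}$. Set $T:=\{v\mid p(v)>0\}$ and $\Pi:=\pi(V)$, so that $C(S)=c(S)+\pi(V\setminus S)$. The vertices of $T$ are called *terminals*. They have cost zero.

It suffices to treat a single root $r$ with $p(r)=0$. For an unrooted instance one tries all roots and the empty set. Further required vertices receive a very large prize. The costs of required vertices add a non-negative constant to (1) and can be ignored. A *solution* is thus a connected vertex set containing $r$, and $\mathrm{OPT}$ is the minimum of $C$ over all solutions. Note that $\mathrm{OPT}\le\Pi$.

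The *interior cost* of a walk is the sum of the costs of its vertices other than the first and the last. The minimum interior cost of a $(u,v)$-walk is $d(u,v)$. The set of neighbors of $W\subseteq V$ outside $W$ is $\Gamma(W)$. The notation $O(\cdot)$ hides absolute constants, and any further dependence is shown by a subscript.

Three results from the literature will be used.

**(A)** [1] Given a $K_h$-minor-free graph and $q\in\mathbb N$, one can partition its vertices in polynomial time into $Z_1,\dots,Z_q$ such that, for each $i$, contracting all edges with both ends in $Z_i$ leaves treewidth $O_h(q)$.

**(B)** [4, 17] Edge-weighted Steiner tree can be solved deterministically on graphs of treewidth $\tau$ in time $2^{O(\tau)}$ times a polynomial.

**(C)** [12] Let $U$ be a set of zero-cost vertices in a $K_h$-minor-free graph with non-negative vertex costs. A polynomial-time primal-dual algorithm finds a connected superset of $U$ whose cost is at most a constant $\alpha=\alpha(h)$ times

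$$\min\{c^Ty \mid y\ge0,\ \ y(\Gamma(W))\ge1 \text{ for all } W\subseteq V \text{ with } \emptyset\ne W\cap U\ne U\}. \tag{2}$$

## 2 Reduction Techniques

The reduction keeps two kinds of vertices. The first kind may be shared by many branches of a solution and is identified by a voting procedure. The second kind belongs to a catalogue of cheapest trees with few leaves. Both rest on the same ordering of the graph.

### 2.1 Hubs and Small Trees

Consider a linearly ordered partition of $V$ and a radius $R>0$. A part $Z'$ is a *hub* of a part $Z$, and of each vertex of $Z$, if $Z'$ is the earliest part in the order among those met by some walk that starts in $Z$ and has interior cost at most $R$. Every part is its own hub. Reversing a walk gives the following observation.

$$\text{The earliest part on a walk of interior cost at most } R \text{ is a hub of both its ends.} \tag{3}$$

**Proposition 2.** *For $0<\delta<1$ there is a $\kappa=\kappa(h,\delta)$ such that for each $R>0$ one can compute in polynomial time an ordered partition with two properties:*

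1. *Any two distinct vertices of one part are joined by a path of cost at most $\delta R$, ends included.*
2. *Each part has at most $\kappa$ hubs.*

Such a partition will be called an *$(R,\delta)$-hub system*. Every vertex of cost above $\delta R$ forms a part by itself. Proposition 2 is a vertex-weighted form of the bound of Bourneuf and Pilipczuk on metric weak coloring numbers [7], which builds on the buffered cop decomposition of Chang et al. [9]. A proof along these lines is given in Appendix A.

Hubs allow one to preserve all small trees on a given set at a cost linear in the size of that set.

**Proposition 3.** *Fix $k\in\mathbb N$ and $0<\delta<1$. Given $N\subseteq V$ and $R>0$, one can compute in polynomial time a set $H$ of cost $O_{h,k,\delta}(|N|R)$ with the following property. Let $B\subseteq N$ with $|B|\le k$, and let $Y\supseteq B$ be connected with $c(Y\setminus B)\le R$. Then there is a connected set $Y'$ such that*

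$$B\subseteq Y'\subseteq H\cup B\qquad\text{and}\qquad c(Y'\setminus B)\le c(Y\setminus B)+\delta R.$$

*Proof.* Set $\delta':=\delta/(4k^3)$. Take an $(R,\delta')$-hub system and choose one vertex of each part as its *center*. For each $v\in N$, each hub $Z$ of $v$, and each non-empty set $\mathcal B$ of hubs of $Z$, compute a connected set $Y_{\mathcal B}$ that contains the centers of $\mathcal B$ and has minimum cost outside these centers. Since $|\mathcal B|\le\kappa$, this takes polynomial time [14]. If the minimum is at most $2R$, add to $H$ all vertices of $Y_{\mathcal B}$ of cost at most $2R$. Moreover, for each $v\in N$ that is not a center, add a path of cost at most $\delta'R$ to the center of its part. The bound on $c(H)$ follows.

Now let $B$ and $Y$ be given, with $|B|\ge2$. Take a minimal tree in $G[Y]$ that spans $B$, and split it at its inner vertices in $B$. This gives fewer than $k$ trees. Hence it suffices to achieve error $4k^2\delta'R$ for a tree whose leaf set is exactly $B$.

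Order the vertices by their parts, breaking ties arbitrarily. Let $M$ consist of $B$ and the minimum vertex of each leaf-to-leaf path. Then $|M|\le k^2$, and by (3) the part of each vertex of $M$ is a hub of a leaf.

The set $M$ also contains the minimum of the path between any $x,x'\in M$. Indeed, if $x$ is not a leaf, then it is the minimum of some leaf-to-leaf path. One of the two halves of that path extends the $(x',x)$-path to a leaf without changing its minimum. The same can be done at $x'$.

Split the tree at $M$ into subtrees. Consider one of them, with leaf set $B'\subseteq M$ and inner vertices of total cost $y$. The minimum of a path between two vertices of $B'$ is one of its ends. So the parts meeting $B'$ form a set $\mathcal B$ of hubs of the largest vertex of $B'$, and $Y_{\mathcal B}$ has been computed. Joining $B'$ to the centers shows that $Y_{\mathcal B}$ costs at most $y+|B'|\delta'R\le2R$ outside the centers.

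Let $Y'$ be the union of these sets $Y_{\mathcal B}$ and the paths from $B$ to its centers. It is connected. The center belonging to $x\in M$ either equals $x$ or costs at most $\delta'R$, so $Y'\subseteq H\cup B$. The numbers $|B'|$ sum to at most $2|M|$. Thus the error is at most $(2|M|+|M|+k)\delta'R\le4k^2\delta'R$. □

### 2.2 Reduction by Voting

The main result of this section is:

**Proposition 4.** *For fixed $h$ and $\varepsilon>0$ one can compute in polynomial time a set $H\subseteq V$ with $c(H)=O_{h,\varepsilon}(\Pi\log n)$ that contains a solution $S'$ with $C(S')\le\mathrm{OPT}+\varepsilon\Pi$.*

It suffices to obtain error $O(\varepsilon\Pi)$ when $\varepsilon\le1/16$ is a sufficiently small power of two. Assume that $\Pi>0$ and that $n$ exceeds a suitable constant depending on $h$ and $\varepsilon$, since the other instances can be solved directly.

Scale the weights so that $\Pi=n/\varepsilon$, and round all costs up to integers. The rounding raises $\mathrm{OPT}$ by at most $\varepsilon\Pi$. A *scale* is a power of two in $[1/n,\,2\Pi/\varepsilon]$, so there are $O_\varepsilon(\log n)$ scales. For each scale $L$, fix a $(2L,\varepsilon/4)$-hub system and call its hubs *$L$-hubs*. Let $\kappa:=\kappa(h,\varepsilon/4)$ and $\eta:=\varepsilon/\kappa$.

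On $T$, the function $d$ satisfies the triangle inequality. A terminal $t$ is *$L$-rich* if the terminals within distance $4L$ of $t$ have total prize at least $\eta L$. Let $T_L$ be a maximal set of $L$-rich terminals with pairwise distances above $8L$. Then $|T_L|\le\Pi/(\eta L)$, and each $L$-rich terminal is within distance $8L$ of $T_L$.

For $X\subseteq V$, define the *anchors*

$$N_L(X):=\{r\}\cup\bigcup_{L'\ge L}T_{L'}\cup\{w\in X\mid c(w)\ge\varepsilon L\}.$$

These sets shrink as $L$ grows. Summing geometric series gives

$$\sum_L L\,|N_L(X)|=O_{h,\varepsilon}\big(\Pi\log n+c(X)\big). \tag{4}$$

The reduction has three steps.

1. *Terminals vote.* Put $w$ into $X_1$ if the terminals that have $\{w\}$ as an $L$-hub for some $L$ have total prize at least $\eta c(w)$. In particular, $X_1$ contains all vertices of cost zero.
2. *Anchors vote.* For a scale $L\ge1$, let $\nu_L(w)$ be the number of vertices in $N_{\varepsilon L}(X_1)$ that have $\{w\}$ as an $L$-hub. Put $w$ into $X_2$ if $\sum_{L\ge1}L\nu_L(w)\ge c(w)$. The vertices of $X:=X_1\cup X_2$ are called *marked*.
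3. *Small trees are added.* For each scale $L$, apply Proposition 3 with $N=N_L(X)$, $R=KL$ and $\delta=1/K$ to obtain $H_L$. Return $H:=X\cup\bigcup_LH_L$.

The constants in step 3 are

$$D:=2+3\kappa\lceil\log_2(8\kappa/\varepsilon)\rceil,\qquad k:=D^{1/\varepsilon}+1,\qquad K:=3k/\varepsilon.$$

Each voter has at most $\kappa$ hubs per scale. Hence $c(X_1)=O_{h,\varepsilon}(\Pi\log n)$. By (4), the same bound follows first for $c(X_2)$ and then for $c(H)$.

### 2.3 Bounding the Loss

Let $S$ be an optimal solution for the rounded costs, regarded as a tree rooted at $r$. Then $c(S)\le\Pi$. The first task is to show that nearly all prize of $S$ lies close to anchors at every scale.

For a terminal $t\in S$, let $P(t,L)$ be the shortest initial segment of cost at least $L$ of the tree path from $t$ to $r$. If no such segment exists, take the whole path. Denote its last vertex by $w(t,L)$. Call $t$ *good* if, for every scale $L$, one of the following holds:

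- $t$ is $L$-rich;
- $w(t,L)=r$;
- $w(t,L)\in X_1$ and $c(w(t,L))\ge L$.

**Lemma 5.** *The terminals of $S$ that are not good have total prize at most $3\varepsilon\Pi$.*

*Proof.* For each such $t$, fix a scale $L_t$ at which all three conditions fail. Write $P_t:=P(t,L_t)$ and $w_t:=w(t,L_t)$.

First consider the terminals with $c(w_t)<L_t$, for which $L_t\le c(P_t)<2L_t$. Greedily select pairwise disjoint paths $P_t$ in order of non-increasing $L_t$. Each terminal under consideration lies within distance $4L_t$ of a selected $t$. Since no selected $t$ is $L_t$-rich, the total prize is at most $\eta\sum_{t\text{ selected}}L_t\le\eta c(S)$.

Now fix $w\in S\setminus X_1$ and consider the terminals with $w_t=w$ and $L_t\le c(w)$. At scale $L_t$ the set $\{w\}$ is a part. Let $Z_t$ be the earliest part on $P_t$. By (3) it is a hub of both $t$ and $w$.

The terminals with $Z_t=\{w\}$ have total prize below $\eta c(w)$, because $w\notin X_1$. Group the others by the pair $(L_t,Z_t)$. Two terminals in the group $(L,Z)$ are at distance at most $3L$, as both their paths meet $Z$ before reaching $w$. So this group has prize below $\eta L$. There are at most $\kappa$ groups for each scale $L\le c(w)$, and together they have prize at most $2\kappa\eta c(w)$.

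Summation over $w$ gives the overall bound $(2\eta+2\varepsilon)c(S)\le 3\varepsilon\Pi$, where $\kappa\ge2$ is assumed without loss of generality. □

Replace $S$ by its smallest subtree that contains $r$ and all good terminals. Call $u\in S$ a *port* if $u=r$, or if $u$ is marked and $d(u,t)\le c(u)/\varepsilon$ for some good terminal $t$. Good terminals are ports, and all ports lie in $H$. The ports will be paid for once, in advance. Accordingly, let $c'$ be zero on ports and equal to $c$ elsewhere.

By definition, each good terminal $t$ has for each scale $L$ an anchor $a_L(t)\in N_L(X_1)$ with

$$d(t,a_L(t))\le8L\qquad\text{and}\qquad c'(a_L(t))=0. \tag{5}$$

For the second statement, note that $w(t,L)$ is a port in the third case above.

A *tree over $G$* is a tree whose nodes are copies of vertices of $G$, such that adjacent nodes are copies of equal or adjacent vertices. Its $c'$-cost counts every copy. Copies of ports are also called ports.

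**Lemma 6.** *There is a tree over $G$ of $c'$-cost at most $c'(S)+O(\varepsilon\Pi)$ that contains all ports and in which all other nodes have degree at most $D$.*

*Proof.* A node $w$ of degree $D+j$ can be replaced by a path of $j+1$ copies of degree at most $D$. Thus it is enough to pay $c'(w)$ for each edge at $w$ beyond the first $D$.

Order the children of each vertex of $S$. Every child $x$ of $w$ other than the first is a *leg* of $w$. Let $Q_x$ be the path that starts at $x$ and follows first children down to a leaf $t_x$, which is a good terminal. These paths are pairwise disjoint.

Let $w$ be a non-port. A leg $x$ with $c(Q_x)>c(w)/\varepsilon$ is paid for directly, which costs at most $\varepsilon c(S)$ over all $w$. Call the other legs *short*. If $w$ has a short leg, then $w$ is unmarked, so $c(w)\ge1$ and

$$\sum_{L\ge1}L\nu_L(w)<c(w). \tag{6}$$

For a short leg $x$, let $L_x$ be the smallest scale that is at least $\max\{1,c(Q_x)\}$.

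*Types.* Let $L_x\le L<2c(w)/\varepsilon$. Then $\{w\}$ is a part at scale $L$. Let $J_x$ be a path from $t_x$ to $a:=a_{\varepsilon L}(t_x)$ of interior cost at most $8\varepsilon L$. The walk from $w$ along $Q_x$ and $J_x$ has interior cost at most $2L$. Let $Z$ be its earliest part. The *type* of $x$ at scale $L$ is $a$ if $Z=\{w\}$, and $Z$ otherwise. By (3), the legs of $w$ have at most $\kappa+\nu_L(w)$ types at this scale.

If two legs $x,x'$ have the same type, then $Q_x$ and $Q_{x'}$ are joined by a walk of $c'$-cost $O(\varepsilon L)$, ends included. For type $a$, use $J_x$ and $J_{x'}$ together with (5). For type $Z$, choose vertices $z,z'\in Z$ on $Q_x\cup J_x$ and $Q_{x'}\cup J_{x'}$, respectively. If $z\ne z'$, they are joined by a path of cost at most $\varepsilon L/2$. If $z=z'$, this vertex lies on $J_x$ or $J_{x'}$, since $Q_x$ and $Q_{x'}$ are disjoint. In either case, extend along $J_x$ and $J_{x'}$ as needed.

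*Merging.* Pass through the scales $1\le L<2c(w)/\varepsilon$ in increasing order. The *pool* $A_L$ consists of the short legs with $L_x=L$ and, if $L\le c(w)/\kappa$, the survivors of the preceding scale. One leg of each type in $A_L$ survives. For every other leg $x\in A_L$, delete the edge $\{w,x\}$ and join $Q_x$ to the path of the survivor by the walk above, using new copies for its inner vertices.

No path $Q_x$ is ever broken. Each is only reattached to the path of a sibling that is still attached to $w$. Hence these operations, performed for all $w$, leave a tree.

The new walks, including the payment for the extra edges at their ends, cost $O(\varepsilon)\sum_LL|A_L|$ for the vertex $w$. By (6),

$$\sum_LL|A_L|\le\sum_xL_x+\sum_{2\le L\le c(w)/\kappa}L\big(\kappa+\nu_{L/2}(w)\big)\le\sum_xL_x+4c(w),$$

where $x$ ranges over the short legs of $w$. Summed over all $w$, the right-hand side is at most $6c(S)+n=O(\Pi)$.

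A short leg that remains attached to $w$ survived a scale $L$ with $c(w)/(2\kappa)<L<2c(w)/\varepsilon$. By (6), each such scale has at most $3\kappa$ survivors. Together with the parent and the first child, this leaves at most $D$ unpaid edges at $w$. □

With the degrees bounded, the decomposition of Borchers and Du [5] becomes available.

*Proof of Proposition 4.* Take the tree of Lemma 6 and repeatedly delete leaves that are not ports. Split it at all ports, and root each resulting subtree at a leaf.

For a branching node $b$ of such a subtree, let $P_b$ run from $b$ to its second child and then along first children to a leaf. Each node lies on at most two of these paths. The *depth* of $b$ is its number of branching proper ancestors. For some residue modulo $1/\varepsilon$, the paths $P_b$ with $b$ at such a depth have total $c'$-cost at most $2\varepsilon$ times that of the subtree. At each of these nodes $b$, detach the tree rooted at $b$ and put a copy of the original path $P_b$ in its place.

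This yields *pieces* of total $c'$-cost $c'(S)+O(\varepsilon\Pi)$. Each piece has at most $k$ leaves, and these are exactly its ports. The pieces are connected to each other through shared ports. Indeed, by induction from the bottom, the pieces at or below a detached node $b$ connect all leaves below $b$, and the piece above contains one of these leaves.

Next, assign anchors to all ports. If $u=r$ or $c(u)\ge\varepsilon L$, set $b_L(u):=u$. Otherwise $u$ is within distance $L$ of a good terminal $t$, and $b_L(u):=a_L(t)$. In all cases

$$b_L(u)\in N_L(X)\subseteq H,\qquad c'(b_L(u))=0,\qquad d(u,b_L(u))\le9L.$$

At the smallest scale this distance is zero by integrality, so $u$ and its anchor are joined within $H$ at no $c'$-cost. If $b_{L/2}(u)\ne b_L(u)$, then $c(u)<\varepsilon L$, so these two anchors are at distance at most $14L$. Both lie in $N_{L/2}(X)$. By Proposition 3, they are joined within $H$ at $c'$-cost at most $15L$. Summing over scales shows that

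$$u \text{ and } b_L(u) \text{ are joined within } H \text{ at } c'\text{-cost at most } 30L. \tag{7}$$

Consider a piece of $c'$-cost $y$. If $y=0$, its vertices already lie in $H$. Otherwise let $L$ be the power of two with $\varepsilon y/(2k)<L\le\varepsilon y/k$. It is a scale, because $y\ge1$, $y=O(\Pi)$ and $n$ is large. Let $B$ consist of the anchors $b_L(u)$ of the ports $u$ of the piece.

Extending the piece to $B$ gives a connected set whose cost outside $B$ is at most $y+10kL\le KL$. By Proposition 3, the set $B$ is connected within $H$ at $c'$-cost at most $y+11kL$. By (7), the ports of the piece are then connected within $H$ at $c'$-cost at most $y+41kL\le(1+41\varepsilon)y$.

Let $S'$ be the union of these replacements and $\{r\}$. It is a solution in $H$ that contains all good terminals. Adding the cost of the ports once gives $c(S')\le c(S)+O(\varepsilon\Pi)$. Lemma 5 completes the proof. □

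## 3 From Reduction to Additive Approximation

The reduced graph is cheap enough that a $1/\log n$ fraction of it can be bought outright.

**Proposition 7.** *For fixed $h$ and $\varepsilon>0$, a solution $S$ with $C(S)\le\mathrm{OPT}+\varepsilon\Pi$ can be computed in polynomial time.*

*Proof.* Assume $\Pi>0$. Compute $H$ by Proposition 4 with $\varepsilon/2$. Apply (A) to $G[H]$ with

$$q:=1+\lceil2c(H)/(\varepsilon\Pi)\rceil=O_{h,\varepsilon}(\log n).$$

The cheapest class $Z_i$ costs at most $\varepsilon\Pi/2$. Set its costs to zero and contract its edges, adding up the prizes. This does not decrease the maximum weight of a solution. Undoing it lowers the weight of any solution by at most $c(Z_i)$. It remains to solve the contracted instance, which has treewidth $O_{h,\varepsilon}(\log n)$.

This is done by a standard transformation (cf. [13]). Give every edge length $b:=\max_v|p(v)|$. For each $v\ne r$, add a vertex $v'$, an edge $\{v',v\}$ of length $M$, and an edge $\{v',r\}$ of length $M+b+p(v)$. The treewidth grows by at most two.

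For large $M$, each $v'$ is a leaf of any minimum Steiner tree on $r$ and the new vertices. The original vertices of this tree therefore form a solution $S$, and its length is a constant minus $p(S)$. Every solution gives a tree of the corresponding length. By (B), the optimum is found in polynomial time. □

## 4 Repairing Solutions

Proposition 7 says little when $\Pi$ is much larger than $\mathrm{OPT}$, as it is for Steiner tree instances. One would like to lower the prizes and add the missed terminals afterwards. The difficulty is that a single missed terminal may require an expensive vertex. This section shows that, in minor-free graphs, the average cost of such repairs is small.

For a solution $S$ and $U\subseteq T$, let $\mathrm{ext}(S,U)$ be the minimum of $c(S'\setminus S)$ over all solutions $S'\supseteq S\cup U$. The argument needs a consequence of sparsity.

**Lemma 8.** *There are constants $\sigma,\sigma'$, depending only on $h$, with the following property. For every family $\mathcal R$ of disjoint connected vertex sets, one can choose sets $\Delta(R)\subseteq\Gamma(R)$, $R\in\mathcal R$, such that:*

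1. *$|\Delta(R)|\le\sigma$ for all $R$.*
2. *Each vertex lies in at most $\sigma+1$ of the sets $R^\circ:=(R\cup\Gamma(R))\setminus\Delta(R)$.*
3. *Each non-empty set $B$ contained in some $\Delta(R)$ can be assigned an owner in $B$, so that no vertex owns more than $\sigma'$ distinct sets.*

*Proof.* Let $\beta=\beta(h)$ be an integer bound on the ratio of edges to vertices in $K_h$-minor-free graphs. Select each member of $\mathcal R$ independently with probability $1/2$.

Consider the bipartite graph that joins $R$ to each $x\in\Gamma(R)$. With probability at least $1/4$, the set $R$ is selected and $x$ lies in no selected set. The edges for which this happens form a minor of $G$. Hence every subgraph of the bipartite graph has edge-to-vertex ratio at most $4\beta$. The graph can therefore be oriented with out-degrees at most $\sigma:=8\beta$. Let $\Delta(R)$ be the set of out-neighbors of $R$. This gives statements 1 and 2.

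Let $G^*$ be the graph on $V$ formed by making each $\Delta(R)$ a clique, and let $W\subseteq V$. At least a $\sigma^{-2}$ fraction of the edges of $G^*[W]$ can be assigned to distinct sets $R$ with both ends in $\Delta(R)$. With probability at least $1/8$, the set assigned to such an edge is selected and neither end lies in a selected set. These edges again form a minor of $G$. Thus $G^*[W]$ has at most $8\beta\sigma^2|W|$ edges.

Consequently, $V$ has an order in which each vertex has at most $16\beta\sigma^2$ later neighbors in $G^*$. Let the first vertex of $B$ be its owner, and set $\sigma':=2^{16\beta\sigma^2}$. □

**Proposition 9.** *For every $h$ and $0<\varepsilon<1$ there is an $m\ge2$ such that the following holds. Let $S_1,\dots,S_m$ be solutions. For each $j$, let $U_j$ be a set of terminals that is disjoint from $S_j$ and contained in every $S_i$ with $i\ne j$. Then*

$$\sum_{j=1}^m\mathrm{ext}(S_j,U_j)\le\varepsilon\sum_{j=1}^mc(S_j).$$

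*Proof.* The sets $U_j$ are disjoint. Call their elements and $r$ *sites*. Assign each vertex to a $d$-nearest site, and each site to itself. Let $V_j$ be the set of vertices assigned to $U_j$. The components of $G[V_j]$ are the *regions of color $j$*. Note that every vertex outside $V_j$ has a nearest site in $S_j$. Apply Lemma 8 to the regions of all colors together.

*Buying shared vertices.* Let $f(x)$ be the fraction of indices $i$ with $x\in S_i$, and let $g(B)$ be the fraction with $B\cap S_i=\emptyset$. Set $\theta:=\varepsilon/(4\sigma')$. A non-empty subset $B$ of some $\Delta(R)$ is *rarely missed* if $g(B)<\theta\min_{x\in B}f(x)$.

Obtain $S_j^+$ from $S_j$ by adding the owner of every rarely missed set that is disjoint from $S_j$. Then

$$\sum_jc(S_j^+\setminus S_j)\le\sum_x\sigma'\,m\,\theta f(x)\,c(x)=\frac\varepsilon4\sum_jc(S_j). \tag{8}$$

*Borrowing from other solutions.* Let $R$ be a region of color $j$, and write $\Delta(R)\setminus S_j^+=\{x_1,\dots,x_s\}$. No subset of this set is rarely missed, since its owner would lie in $S_j^+$. Put $g_\ell:=g(\{x_1,\dots,x_\ell\})$ and $g_0:=1$. Then

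$$g_\ell\ge\theta f(x_\ell)\qquad\text{and}\qquad g_\ell\ge g_{\ell-1}-f(x_\ell).$$

Together these inequalities give $g_\ell\ge\theta g_{\ell-1}/2$. Hence $g_s\ge\theta':=(\theta/2)^\sigma$.

Choose $m\ge8(\sigma+1)/(\varepsilon\theta')$. At least $\theta'm-1\ge\theta'm/2$ indices $i\ne j$ satisfy $S_i\cap\Delta(R)\subseteq S_j^+$. Let $i(R)$ be one of them that minimizes $c(S_i\cap R^\circ)$. By averaging and statement 2 of Lemma 8,

$$\sum_Rc(S_{i(R)}\cap R^\circ)\le\frac2{\theta'm}\sum_R\sum_ic(S_i\cap R^\circ)\le\frac\varepsilon4\sum_ic(S_i). \tag{9}$$

Let $W_j$ be the union of the sets $S_{i(R)}\cap(R\cup\Gamma(R))$ over the regions $R$ of color $j$. From (8) and (9),

$$\sum_jc(W_j\setminus S_j)\le\frac\varepsilon2\sum_jc(S_j).$$

*Reconnecting.* Let $Y$ be a component of $G[S_j\cup W_j]$ that contains some $t\in U_j$ but not $r$. Let $R$ be the region of $t$. The solution $S_{i(R)}$ contains a path from $t$ to $r$, so $Y$ contains a vertex $x\in\Gamma(R)$. This vertex is not in $V_j$. Its distance to $S_j$ is therefore at most $d(x,t)\le c(Y)$.

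Thus each such $Y$ can be joined to $S_j$ at additional cost at most $c(Y)$. It follows that $\mathrm{ext}(S_j,U_j)\le2c(W_j\setminus S_j)$, which proves the proposition. □

Proposition 9 concerns terminals that exactly one solution misses. The node-separator relaxation (2) extends it to all terminals that are seldom missed.

**Corollary 10.** *For every $h$ and $0<\varepsilon<1$ there is a $\lambda>0$ such that the following holds. Let $S$ be a random solution, and let $U\subseteq T$ satisfy $\Pr[t\notin S]\le\lambda$ for all $t\in U$. From $S$ and $U$ one can compute in polynomial time a solution $\hat S\supseteq S\cup U$ with*

$$\mathbb E\,c(\hat S\setminus S)\le\varepsilon\,\mathbb E\,c(S).$$

*Proof.* Take $m$ from Proposition 9 for $\varepsilon/(2\alpha)$, and set $\lambda:=1/(2m)$. Let $S_1,\dots,S_m$ be independent copies of $S$. Let $U_j$ consist of the vertices of $U$ that are missed by $S_j$ only. By symmetry,

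$$\mathbb E\,\mathrm{ext}(S_1,U_1)\le\frac{\varepsilon}{2\alpha}\,\mathbb E\,c(S).$$

Condition on $S_1$. Let $y(v)$ be the probability that $v$ lies in a fixed choice of cheapest solution containing $S_1\cup U_1$. Each $t\in U$ belongs to $S_1\cup U_1$ with conditional probability at least $1/2$. Therefore $2y$ is feasible for (2) with the set $U\cup\{r\}$.

Set the costs on $S_1$ to zero and apply (C). This extends $S_1$ to $U$ at cost at most $2\alpha\,\mathbb E[\mathrm{ext}(S_1,U_1)\mid S_1]$. Taking expectations gives the claim. The vector $y$ is needed only for the analysis. □

## 5 Solving to Near-Optimality

It remains to produce a distribution to which Corollary 10 applies. To this end, Proposition 7 is called repeatedly with artificial prizes of small total value. Between calls, prize is moved toward the missed terminals by projected gradient steps [21].

*Proof of Theorem 1.* Let $\varepsilon\le1/2$. If $\mathrm{OPT}=0$, the component of $r$ among the zero-cost vertices is optimal. Otherwise $\mathrm{OPT}$ lies between the smallest non-zero $|p(v)|$ and $\Pi$. By trying polynomially many powers of two and keeping the best result, one may assume that a $\Lambda$ with $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$ is known.

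Take $\lambda$ from Corollary 10, set $M:=3/\lambda$, and define

$$\mathcal P:=\{\mu\in\mathbb R^T\mid0\le\mu\le\pi,\ \mu(T)\le M\Lambda\}.$$

Set $I:=\lceil nM^2/\varepsilon^2\rceil$, $\xi:=\varepsilon\Lambda/n$ and $\mu_1:=0$. For $i=1,\dots,I$, apply Proposition 7 with costs $c$, prizes $\mu_i$ and accuracy $\varepsilon/M$. Since $\mu_i\le\pi$, the resulting solution $S_i$ satisfies

$$c(S_i)+\mu_i(T\setminus S_i)\le\mathrm{OPT}+\varepsilon\Lambda. \tag{10}$$

Obtain $\mu_{i+1}$ by adding $\xi$ to $\mu_i$ on $T\setminus S_i$ and taking the Euclidean projection onto $\mathcal P$. This projection subtracts a common value from all coordinates and clips them to $[0,\pi(t)]$. All $I$ iterations can thus be carried out exactly in polynomial time.

For every $\mu\in\mathcal P$,

$$\|\mu_{i+1}-\mu\|^2\le\|\mu_i-\mu\|^2-2\xi\,(\mu-\mu_i)(T\setminus S_i)+\xi^2n.$$

Sum over $i$ and use $\|\mu\|\le M\Lambda$. The average of $(\mu-\mu_i)(T\setminus S_i)$ is then at most $\varepsilon\Lambda$. Let $S$ be uniformly distributed on $S_1,\dots,S_I$. With (10) one obtains

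$$\mathbb E\big[c(S)+\mu(T\setminus S)\big]\le\mathrm{OPT}+2\varepsilon\Lambda\le2\Lambda\qquad\text{for all }\mu\in\mathcal P. \tag{11}$$

Let $U:=\{t\in T\mid\Pr[t\notin S]\le\lambda\}$. Suppose that $\pi(T\setminus U)>M\Lambda$. Then some $\mu\in\mathcal P$ of total value $M\Lambda$ is supported on $T\setminus U$. It satisfies $\mathbb E\,\mu(T\setminus S)>3\Lambda$, which contradicts (11).

Hence the vector that equals $\pi$ on $T\setminus U$ and zero on $U$ lies in $\mathcal P$, and (11) applies to it. Extend each $S_i$ to $\hat S_i\supseteq U$ by Corollary 10. Then

$$\mathbb E\,C(\hat S)\le\mathbb E\big[c(S)+\pi(T\setminus(U\cup S))\big]+\varepsilon\,\mathbb E\,c(S)\le\mathrm{OPT}+4\varepsilon\Lambda\le(1+8\varepsilon)\,\mathrm{OPT}.$$

Return the best of the solutions $\hat S_i$. Running the algorithm with $\varepsilon/8$ in place of $\varepsilon$ proves the theorem. □

**Corollary 11.** *For each fixed $h$, the following problems have a deterministic PTAS on undirected $K_h$-minor-free graphs with non-negative costs on vertices and edges:*

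1. *the Steiner tree problem;*
2. *the prize-collecting Steiner tree problem, which minimizes the cost of the tree plus the prizes of the omitted vertices.*

*Proof.* Subdivide each edge by a vertex that carries its cost. Move each prize to a new pendant vertex. For $h\ge4$, neither operation creates a $K_h$ minor. The objective becomes (1). Apply Theorem 1, with the Steiner terminals as required vertices in the first case and with each original vertex as the root in the second. □

## 6 Conclusion and Outlook

This article has shown that the objective minimized by Steiner-based MWCSP solvers can be approximated to any fixed accuracy on graphs with an excluded minor. The class of all graphs contains set cover. So, unless $\mathcal P=\mathcal{NP}$, a minor-closed class admits such a scheme exactly when it is proper. For the original objective with optimum $P^*$, Theorem 1 returns a set of weight at least $P^*-\varepsilon(\Pi-P^*)$.

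The constants are very large, and no practical speedup is claimed. The degree of the running time depends on $\varepsilon$, in part because of the factor $\log n$ in Proposition 4. It would be worthwhile to know whether this factor can be removed. The directed rooted problem of [20] is not covered, since both the merging of legs and the repair step traverse paths in either direction.

## References

[1] S. Bandyapadhyay, W. Lochet, D. Lokshtanov, D. Marx, P. Misra, D. Neuen, S. Saurabh, P. Tale, and J. Xue. Robust contraction decomposition for minor-free graphs and its applications. In *ICALP*, 2025.

[2] M. Bateni, C. Chekuri, A. Ene, M. Hajiaghayi, N. Korula, and D. Marx. Prize-collecting Steiner problems on planar graphs. In *SODA*, 2011.

[3] P. Berman and G. Yaroslavtsev. Primal-dual approximation algorithms for node-weighted network design in planar graphs. In *APPROX*, 2012.

[4] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243, 2015.

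[5] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26, 1997.

[6] G. Borradaile, P. Klein, and C. Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. *ACM Transactions on Algorithms*, 5, 2009.

[7] R. Bourneuf and M. Pilipczuk. Bounding $\varepsilon$-scatter dimension via metric sparsity. In *SODA*, 2025.

[8] J. Byrka, M. Lewandowski, and C. Moldenhauer. Approximation algorithms for node-weighted prize-collecting Steiner tree problems on planar graphs. In *SWAT*, 2016.

[9] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. In *SODA*, 2024.

[10] C. Chekuri, A. Ene, and A. Vakilian. Prize-collecting survivable network design in node-weighted graphs. In *APPROX*, 2012.

[11] V. Cohen-Addad. Bypassing the surface embedding: approximation schemes for network design in minor-free metrics. In *STOC*, 2022.

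[12] E. D. Demaine, M. Hajiaghayi, and P. N. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Transactions on Algorithms*, 10, 2014.

[13] M. T. Dittrich, G. W. Klau, A. Rosenwald, T. Dandekar, and T. Müller. Identifying functional modules in protein-protein interaction networks: an integrated exact approach. In *ISMB*, 2008.

[14] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1, 1971.

[15] P. N. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing*, 37, 2008.

[16] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms*, 19, 1995.

[17] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

[18] H. Le. A PTAS for subset TSP in minor-free graphs. In *SODA*, 2020.

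[19] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

[20] D. Rehfeldt and T. Koch. Combining NP-hard reduction techniques and strong heuristics in an exact algorithm for the maximum-weight connected subgraph problem. ZIB Report 17-45, revised 2018.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Further Proofs

### A.1 Proof of Proposition 2

*Proof.* Give the edge $\{u,v\}$ the *length* $\frac12(\min\{c(u),R\}+\min\{c(v),R\})$. A walk of interior cost at most $R$ has length at most $2R$. A path with at least one edge and length at most $\delta R/2$ has cost at most $\delta R$. It therefore suffices to construct an ordered partition such that:

- each part induces a subgraph of diameter at most $\delta R/2$;
- for each vertex $v$, only a bounded number of parts occur as the earliest part of a walk from $v$ of length at most $3R$.

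Set $\gamma:=\delta R/(4h+4)$.

*Construction.* The vertices are assigned to connected *supernodes*, ordered by time of creation. A recursive call receives a component $W$ of the unassigned vertices and a list of *active* supernodes that together contain $\Gamma(W)$. Initially $W=V$ and the list is empty. The call performs one of the following two steps. It then recurses, with the updated list, on each component of the vertices of $W$ that remain unassigned.

1. *Creation.* If all active supernodes are adjacent to $W$, choose a root in $W$. Take a shortest-path tree in $G[W]$ that consists of one root path to a neighbor of each active supernode. This *skeleton* becomes a new active supernode with *domain* $W$. Divide it into bands of width $\gamma$ by distance from the root. Each component of a band starts a new part.
2. *Retirement.* Otherwise remove from the list a supernode $X$ that is not adjacent to $W$. The *sources* are the vertices of $\Gamma(W)$ in supernodes younger than $X$. Grow a shortest-path forest from the sources into $W$ up to distance $\gamma$. Each vertex reached joins the part and the supernode of its source.

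The procedure runs in polynomial time. Order the parts by the age of their supernodes, oldest first.

The active supernodes are pairwise adjacent, so there are fewer than $h$ of them. A supernode grows only when an older one is retired, and that older one was active at its creation. Hence it grows at most $h$ times along any branch of the recursion. Each vertex is thus within distance $h\gamma$ of the skeleton inside its own part. The diameter of a part is at most $(2h+2)\gamma=\delta R/2$.

*Counting supernodes.* Fix $v$. Call a supernode $X$ *$\rho$-reachable* if some walk from $v$ ends at its first vertex in $X$, otherwise meets only younger supernodes, and has length at most $\rho$ when its last edge is not counted. All neighbors of the domain of $X$ lie in older supernodes. So such a walk stays in that domain, and $X$ is created on the branch of the recursion that contains $v$. Let $F(\rho)$ be the number of $\rho$-reachable supernodes. Then $F(\rho)=0$ for $\rho<0$.

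At most $h$ supernodes are active or created in the step that assigns $v$. Any other $\rho$-reachable $X$ is retired in an earlier step, for a component $W\ni v$. On the walk to $X$, let $u$ be the first vertex outside $W$. Since $X$ is not adjacent to $W$, the vertex $u$ is a source and is not the last vertex of the walk.

Let $x$ be the first vertex of the walk that is assigned by the end of this step, and let $x'$ be its predecessor. The forest did not reach $x'$, so the subwalk from $x'$ to $u$ is longer than $\gamma$. Therefore the oldest supernode $Y$ on the subwalk from $v$ to $x$ is $(\rho-\gamma)$-reachable.

This $Y$ is younger than $X$ and at least as old as the supernode of $x$. So $X$ was active when $Y$ was created. Each $Y$ accounts for at most $h$ supernodes $X$ in this way, and

$$F(\rho)\le h+h\,F(\rho-\gamma).$$

Thus $F(3R)$ is bounded in terms of $h$ and $\delta$.

*Counting parts.* If a part is the earliest on a walk from $v$ of length at most $3R$, then its supernode $X$ is $3R$-reachable and the walk lies in the domain of $X$. Within that domain, the part has a skeleton vertex at distance at most $3R+h\gamma$ from $v$. This leaves at most $6R/\gamma+2h+2$ possible bands of $X$, each with at most $h$ components. Multiplying by $F(3R)$ gives the bound $\kappa(h,\delta)$. □
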